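\documentclass[prl,onecolumn,amsmath]{revtex4}
\usepackage{amssymb,amsfonts,amsmath}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Zipf's law beyond polynomial ranks implies a hidden variable\\ in randomly sampled multivariate data}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fluctuating hidden variables are known to produce Zipf's law in the joint statistics of many components. We prove a converse that holds for every joint distribution. Record a random set of $n$ binary components from a population of at least $2n$. The log-rank of the recorded pattern then agrees, with mean error $O(\sqrt n)$, with a single variable determined by the unrecorded components. If Zipf's law holds over $R$ ranks that carry a nonvanishing probability, this variable explains all but a fraction $O(\log n/\log R)$ of the variance of the energy, capped at $2\log R$. The threshold is sharp, since independent components can obey the law up to any fixed power of $n$. In a fully observed system, such a range of superpolynomial length forces the mutual information between random halves to diverge. Finally, suppose that an arbitrary source is observed through independent noise with generic error rates. Then the Zipf exponent at typical ranks tends to one, and the amplitude of the law in a random recording is the density of the hidden variable, up to a factor of order one.
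\end{abstract}

\maketitle

When the activity patterns of a neural population, or the sequences in an antibody repertoire, are sorted from common to rare, their probabilities often fall off as the inverse of the rank \cite{antibody,MB}. What does this observation, Zipf's law, tell us about the system that produced the data?

Consider $N$ spins $\sigma_i=\pm1$ with joint distribution $P(\bs)$. Let $r(\bs)$ be the rank of a state, with ties broken arbitrarily, and let $p(r)$ be the probability of the state of rank $r$. We say that Zipf's law holds up to rank $R$, within a factor $K$, if
\begin{equation}
\frac{1}{K\,r\log R}\le p(r)\le \frac{K}{r\log R},\qquad 2\le r\le R .
\label{zipf}
\end{equation}
The factor $1/\log R$ ensures that these ranks carry a nonvanishing share of the probability. The energy of a state is $E(\bs)=-\log P(\bs)$. We measure the extent of the law by the width $W$, defined by
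\begin{equation}
\log W=\av{E-\log r}=-\av{\log [r\,p(r)]}.
\label{width}
\end{equation}
An exact Zipf law on $R$ states has $W\simeq\log R$. Every distribution has $1\le W\le N+1$, because $rp(r)\le1$ and $\av{1/(rp(r))}\le\sum_{r\le 2^N}1/r$.

Mora and Bialek interpreted Zipf's law as a sign of criticality \cite{MB}, and a related growth of the specific heat was found in random subsets of retinal neurons \cite{Tkacik}. Schwab, Nemenman and Mehta showed that averaging over a broadly distributed hidden parameter gives the law with no fine-tuning \cite{SNM}. Aitchison, Corradi and Latham extended this mechanism. They suggested that the law may point to latent structure, and proposed judging a candidate variable by the share of the energy variance that it explains \cite{ACL}. Nonnenmacher {\em et al.}\ obtained a diverging specific heat by subsampling model populations \cite{Nonn}. Ngampruetikorn, Nemenman and Schwab related large energy fluctuations to a diverging information between two halves of a system, working with conditionally independent models \cite{NNS}. Latent variables now account for several other scaling laws as well \cite{Morrell,LAS}. These results start from a model and derive its signatures. They leave open whether Zipf's law could arise in some other way, with no shared variable behind it.

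Here we answer that question for arbitrary distributions of binary variables. Two random subsets of $n$ spins always have the same energy up to $O(\sqrt n)$ (Theorem 1). A Zipf law over superpolynomially many ranks in a random recording of at most half the population is therefore explained by one variable, which can be read from spins that were not recorded. For a whole system we prove $\log W\le\frac12\log N+I+O(1)$, where $I$ is the mean information between random halves (Theorem 2). We then add independent noise with generic error rates. The exponent at typical ranks tends to one for every source (Theorem 3), and in a random recording the distribution of the hidden variable sets the amplitude (Theorem 4).

Throughout, logarithms are natural, $H$ is Shannon entropy, and $x\wedge y=\min(x,y)$. Brackets average over all randomness that has not been fixed. The letters $C,c$ denote positive constants, absolute unless stated otherwise.

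\medskip
{\em Two simple models --- } Two examples show what a converse can assert. The first is the mechanism of Ref.~\cite{SNM}. Draw $u$ uniformly from $[\frac14,\frac14+\delta]$, where $N^{-1/2}\le\delta\le\frac18$, and let the spins point up independently with probability $u$. Each value of the number of up spins has probability at most $1/(\delta N)$. Turning one more spin up multiplies the probability of a state by at most $3/5$. Summing a geometric series gives $rp(r)\le 5/(2\delta N)$.

Now divide the range of $u$ into at most $2\delta\sqrt N$ intervals of length at most $N^{-1/2}$. Within an interval, the product distributions have bounded relative entropy. The information between $u$ and $\bs$ is therefore at most $\log(\delta\sqrt N)+C$, and it bounds the information $I$ between any two halves. Thus
\begin{equation}
W\ge \tfrac25\,\delta N,\qquad I\le\log(\delta\sqrt N)+C .
\label{ex1}
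\end{equation}

The second model has no hidden variable. Let the spins be independent, with odds $1/(i\log N)$ that spin $i$ is up, and take $N$ large. The all-down state has probability at least $e^{-2}$. Relative to it, the state with spins $i_1,\dots,i_k$ up has weight $1/(i_1\cdots i_k\log^kN)$. At most $y(1+\log N)^{k-1}$ ordered $k$-tuples have product at most $y$. Hence at most $y\sum_{k\ge1}2^{k-1}/k!\le4y$ states with $k\ge1$ have weight at least $1/(y\log N)$. This gives $p(r)\le8/(r\log N)$ for all $r\ge2$. The states with one up spin give $p(r)\ge e^{-2}/(r\log N)$ for $r\le N$.

The lower bound extends to $r\le N^d$ for each fixed integer $d$, with a constant depending on $d$. Take $k=2d$ and $\sqrt N\le y\le N^d$. Choose $k-1$ distinct indices in $[y^{1/k-1/k^2},y^{1/k}]$, and a further distinct index that keeps the product at most $y$. This last index is at most $y^{2/k}\le N$. We obtain at least $c_d\,y\log^{k-1}N$ states of weight at least $1/(y\log^kN)$, as required.

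Independent spins can therefore satisfy Eq.~(\ref{zipf}) with $R=N^d$ and $K$ depending only on $d$. A converse needs $\log R\gg\log N$. We now show that this is enough.

\medskip
{\em An arbitrary population --- } For a set $A$ of spins, let $P_A$ be the marginal distribution, $p_A(r)$ its ranked probabilities, and $E_A=-\log P_A(\bs_A)$. Define
\[
V_n(t)=(t\wedge n)\log\frac{en}{t\wedge n},
\]
which is nondecreasing in $n$ and $t$, and equals $n$ for $t\ge n$.

\medskip\noindent
{\bf Theorem 1.} {\em Let $P$ be any distribution on $\{\pm1\}^N$. Independently of $\bs$, choose $(A,B)$ uniformly among the pairs of sets of size $n\ge3$ with a prescribed intersection size. Then
\begin{align}
\av{e^{\lambda(E_A-E_B)}}&\le e^{n\lambda^2}, && |\lambda|\le\tfrac12,
\label{mgf}\\
\av{(E_A\wedge t-E_B\wedge t)^2}&\le C\,V_n(t), && \log n\le t\le\infty .
\label{head}
\end{align}
In particular, $\av{(E_A-E_B)^2}\le2n$.}
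\medskip

We use Borell's reverse hypercontractive inequality \cite{Borell}, in the form of Corollary 3.3 of Ref.~\cite{MORSS}. Let $\epsilon$ be uniform on $\{\pm1\}^k$, and obtain $\epsilon'$ by flipping each coordinate independently with probability $\lambda\in(0,\frac12)$. For $f,g\ge0$,
\begin{equation}
\av{f(\epsilon)g(\epsilon')}\ge\av{f^{2\lambda}}^{1/(2\lambda)}\av{g^{2\lambda}}^{1/(2\lambda)} .
\label{borell}
\end{equation}
Its use to obtain $O(\sqrt n)$ terms in information theory is due to Liu, van Handel and Verd\'u \cite{LvHV}. Related variance bounds for the output of a channel with positive transition probabilities appear in Ref.~\cite{PV}.

\medskip\noindent
{\em Proof.} To generate $(A,B)$, first choose the common part and $k\le n$ further disjoint pairs of spins. Then use signs $\epsilon\in\{\pm1\}^k$ to select one spin from each pair. Let $A(\epsilon)$ be the common part together with the selected spins, and put $A=A(\epsilon)$, $B=A(-\epsilon)$. Fix the common part and the pairs, and write $F(\epsilon)=E_{A(\epsilon)}$.

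Suppose that $\epsilon$ and $\epsilon'$ differ in $d$ places. Put $A'=A(\epsilon')$ and $G=A\cap A'$. Since $P_A\le P_G$,
\begin{equation}
\av{e^{F(\epsilon')-F(\epsilon)}}_{\bs}\le\av{\frac{P_G(\bs_G)}{P_{A'}(\bs_{A'})}}_{\bs}\le\sum_{\bs_{A'}}P_G(\bs_G)=2^d .
\label{swap}
\end{equation}
For fixed $\bs$ and $0<\lambda<\frac12$, apply the Cauchy--Schwarz inequality and then Eq.~(\ref{borell}) with $f=e^{-F}$, $g=e^F$:
\[
\av{e^{\lambda[F(\epsilon)-F(-\epsilon)]}}_\epsilon
\le\av{e^{2\lambda F}}_\epsilon^{1/2}\av{e^{-2\lambda F}}_\epsilon^{1/2}
\le\av{e^{F(\epsilon')-F(\epsilon)}}_{\epsilon,\epsilon'}^{\lambda}.
\]
By Jensen's inequality and Eq.~(\ref{swap}), the average over $\bs$ is at most $\av{2^d}^\lambda=(1+\lambda)^{k\lambda}\le e^{n\lambda^2}$. Symmetry and continuity give Eq.~(\ref{mgf}). Expanding at $\lambda=0$ gives the bound $2n$, and hence Eq.~(\ref{head}) for $t\ge n$.

Now let $\log n\le t<n$. Apply the Efron--Stein inequality to $F\wedge t$ as a function of $\epsilon$. When one sign is flipped, both values of $F$ are at least the energy of the $n-1$ shared spins. It follows that
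\[
\av{(E_A\wedge t-E_B\wedge t)^2}\le2\av{\sum_{i\in A}(E_A\wedge t-E_{A\setminus i}\wedge t)^2}.
\]
Fix $A$. Put $X_i=E_A-E_{A\setminus i}$, $L=2\log(en/t)\ge2$, and $\mathcal S=\{\bs_A:E_A\le t+L\}$. The $i$th term is at most $X_i^2$, and it vanishes unless $E_{A\setminus i}\le t$. Condition on such a value of $\bs_{A\setminus i}$, and let $b$ be the smaller of the two conditional probabilities of $\sigma_i$.

If $b<e^{-L}$, the conditional mean of $X_i^2$ is at most $2L^2e^{-L}$. Summed over $i$, these cases contribute at most $2nL^2e^{-L}\le Ct$.

If $b\ge e^{-L}$, then $X_i^2\le LX_i$, and both values of $\sigma_i$ give states in $\mathcal S$. The conditional law of $\sigma_i$ is then unchanged by conditioning on $\mathcal S$. Writing $H_{\mathcal S}$ for entropy under $P_A(\cdot|\mathcal S)$, these cases contribute at most
\[
L\sum_{i\in A}H_{\mathcal S}(\sigma_i|\bs_{A\setminus i})\le L\,H_{\mathcal S}(\bs_A)\le L\log|\mathcal S|\le L(t+L).
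\]
The first inequality follows from the chain rule. Since $L\le4t$, Eq.~(\ref{head}) follows. \eop

\medskip
Think of $A$ as the recorded spins, and take $B$ disjoint from $A$. The hidden variable is $E_B$, or its rounded version
\begin{equation}
z=\fl{E_B/\sqrt n}.
\label{z}
\end{equation}
It depends very little on the choice of $B$. Let $\theta(\bs)$ be the average of $E_{A'}$ over all sets $A'$ of size $n$. Averaging Eq.~(\ref{mgf}) over the intersection size and using Jensen's inequality gives
\begin{equation}
\av{e^{\lambda(E_A-\theta)}}\le e^{n\lambda^2},\qquad|\lambda|\le\tfrac12 ,
\label{theta}
\end{equation}
and the same for $E_B$. Random recordings thus all measure the same collective variable $\theta$.

\medskip\noindent
{\bf Corollary} (the converse). {\em Let $P$ be arbitrary, and let $A,B$ be random disjoint sets of size $n$, with $3\le n\le N/2$.

(i) Fix $K$, and let $n$ be large in terms of $K$. Let $R\ge n$ and $t=2\log R$, and let $\mathcal Z$ be the event that $P_A$ satisfies Eq.~(\ref{zipf}). For given $A,B$, let $U=\av{\Var(E_A\wedge t\,|E_B)}/\Var(E_A\wedge t)$ be the fraction of the variance that $E_B$ leaves unexplained. Then
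\begin{equation}
\av{{\bf 1}_{\mathcal Z}\,U}\le C_K\frac{V_n(t)}{t^2}\le C_K'\frac{\log n}{\log R}.
\end{equation}

(ii) The components of the mixture $P_A(\bs_A)=\sum_zq(z)P(\bs_A|z)$, where $q$ is the law of $z$, have bounded mean specific heat:
\begin{equation}
\frac1n\av{\Var\left[\log P(\bs_A|z)\,\big|\,z,A,B\right]}\le C .
\end{equation}

(iii) Take any sequence of populations with $n\to\infty$. After excluding a fraction at most $3e^{-\sqrt n}$ of the sets $A$, the following are equivalent for every sequence of remaining sets and every open interval $J\subset(0,\log2)$:
\begin{align*}
&p_A(\lceil e^{ns}\rceil)=e^{-ns+o(n)}\ \text{ for every } s\in J;\\
&\Pr(\theta/n\in J')=e^{-o(n)}\ \text{ for every nonempty open interval } J'\subset J .
\end{align*}}

Part (i) says that the hidden variable passes the test of Ref.~\cite{ACL} whenever $\log R\gg\log n$. If $\log R$ is proportional to $n$, the unexplained fraction is $O(1/n)$. Part (iii) concerns Zipf's law at leading order in $n$, the sense used in Refs.~\cite{MB,SNM}. A hidden variable whose distribution does not vary exponentially in $n$ was the sufficient condition of Ref.~\cite{SNM}. For random recordings it is also necessary.

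\medskip\noindent
{\em Proof.} (i) On $\mathcal Z$, a state of rank $2\le r\le R$ has energy within $\log K$ of $\log r+\log\log R$, and so below $t$. The rank intervals $[2,R^{1/3}]$ and $[R^{2/3},R]$ each have probability at least $1/(4K)$, and their energies differ by at least $\frac14\log R$. Thus $\Var(E_A\wedge t)\ge c_Kt^2$. The numerator of $U$ is at most the mean square of $E_A\wedge t-E_B\wedge t$. Now apply Eq.~(\ref{head}).

(ii) By Bayes' rule, $-\log P(\bs_A|z)=E_A-\log P(z|\bs_A)+\log q(z)$. The last term is fixed by $z$. Theorem 1 gives $\av{(E_A-\sqrt n z)^2}\le Cn$, so the integer $k=z-\fl{E_A/\sqrt n}$ has bounded second moment. For $y\ge0$, the event $P(z|\bs_A)<e^{-|k|-1-y}$ has probability at most $\sum_ke^{-|k|-1-y}\le e^{-y}$. Hence $\log P(z|\bs_A)$ has bounded second moment too.

(iii) Put $\chi=\frac18\min\{(E_A-\theta)^2/n,\,|E_A-\theta|\}$. Chernoff's bound and Eq.~(\ref{theta}) give $\Pr(\chi>y)\le2e^{-2y}$, so $\av{e^\chi}\le3$. Exclude the sets $A$ for which $\av{e^\chi}_{\bs}>e^{\sqrt n}$. For the remaining sets, $\Pr(|E_A-\theta|>\delta n)$ is exponentially small for each $\delta>0$. The second condition is therefore equivalent to the same condition with $E_A$ in place of $\theta$.

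Suppose that it holds for $E_A$. For $s\in J$ and small $\delta$, at least $e^{n(s+\delta)-o(n)}$ states have $E_A/n\in(s+\delta,s+2\delta)$. Hence $p_A(\lceil e^{ns}\rceil)\ge e^{-n(s+2\delta)}$ for large $n$. Together with $p_A(r)\le1/r$, this gives the first condition. Conversely, the first condition and monotonicity show that all ranks between $e^{ns}$ and $2e^{ns}$ have energy $ns+o(n)$. Their total probability is $e^{-o(n)}$. \eop

\medskip
At most recording sizes, the hidden variable has the concrete meaning that it has in the first simple model: it is the entropy of independent spins in fluctuating fields. We show this with the standard pinning argument \cite{pinning}.

\medskip\noindent
{\bf Proposition.} {\em Let $P$ be arbitrary and $0<\eta\le\frac12$. Choose random disjoint sets $A,B'$ of sizes $n$ and $m=\lceil\eta n\rceil$. Let $Q=\prod_{i\in A}P(\sigma_i|\bs_{B'})$, let $S(\bs_{B'})$ be the entropy of $Q$, and let $r$ be the rank of $\bs_A$. For all but $C\eta^{-2}\log(1/\eta)$ of the sizes $n=2^j\le N/2$,}
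\begin{equation}
\av{\KL\big(P(\bs_A|\bs_{B'})\,\|\,Q\big)}\le\eta^2n,\qquad \av{|\log r-S|}\le C\eta n .
\end{equation}

\noindent
{\em Proof.} Let $s_k$ be the mean entropy of a random spin given $k$ other random spins. This sequence is nonincreasing and lies in $[0,\log2]$. By the chain rule, the mean relative entropy is at most $n(s_m-s_{m+n-1})$. A decrement $s_k-s_{k+1}$ enters this difference only if $k/2\le n\le k/\eta$, which allows at most $C\log(1/\eta)$ powers of two. Outside the stated number of sizes, we therefore have both $s_m-s_{m+n-1}\le\eta^2$ and $n\ge\eta^{-2}$.

For any two distributions, $\log_+y\le y/e$ gives
\begin{equation}
\av{|\log(P_1/P_2)|}_{P_1}\le\KL(P_1\|P_2)+1 .
\label{absKL}
\end{equation}
Use this to compare $P(\bs_A|\bs_{B'})$ first with $P_A$ and then with $Q$. The result is $\av{|E_A+\log Q|}\le m\log2+\eta^2n+2$.

Under $Q$, the variable $-\log Q$ has mean $S$ and is a sum of $n$ independent nonnegative terms, each with tail at most $2e^{-y}$. So $\av{e^{\eta|\log Q+S|}}_Q\le2e^{C\eta^2n}$. The variational formula for relative entropy then gives $\av{|\log Q+S|}\le C\eta n$ under $P$. Finally, $\av{|E_A-\log r|}\le\log(n+1)\le C\eta n$. \eop

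\medskip
{\em A whole system --- } If every spin is observed, a hidden variable should appear as information shared between different parts of the system. Let $N=2n\ge6$, and let $I$ be the mutual information $I(\bs_A;\bs_B)$ averaged over all divisions into equal halves $A,B$.

\medskip\noindent
{\bf Theorem 2.} {\em Every distribution on $\{\pm1\}^N$ satisfies
\begin{equation}
I\ge\log\frac{W}{\sqrt N}-C .
\label{info}
\end{equation}
If it satisfies Eq.~(\ref{zipf}) with $R\ge N$, and $\pi\ge c/K$ is the total probability of ranks $2$ to $R$, then}
\begin{equation}
I\ge\frac\pi2\log\frac{\log R}{\log N}-C_K .
\label{info2}
\end{equation}

By Eq.~(\ref{ex1}), the first bound is attained up to an additive constant at every width between the orders $\sqrt N$ and $N$. The second bound diverges as soon as $R$ is superpolynomial, while the second simple model has $I=0$ at every polynomial $R$.

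In Ref.~\cite{NNS}, a superlinear energy variance and a diverging $I$ are treated as equivalent definitions of criticality. Equation (\ref{info}) proves one implication for all distributions, with the width in place of the standard deviation. This replacement is needed, because a field with two values can give $\Var E\propto N^2$ with $I\le\log2$. The quantity $\log W$ also appears in the theory of one-to-one codes. There it is known to be at most $\log N+O(1)$ in general, and $\frac12\log N+O(1)$ for nonuniform memoryless sources \cite{onetoone}.

We need two elementary bounds. Let $Y$ be an integer variable with law $q$, jointly distributed with $\bs$. Comparison with the law proportional to $e^{-|k|}$ shows that, for any variable $X$ and integer function $g$,
\begin{equation}
H(Y|X)\le\av{|Y-g(X)|}+1 .
\label{entint}
\end{equation}
Next, for $w\ge1$,
\begin{equation}
\av{\log_+\frac{q(Y)}{w\,r\,p(r)}}\le\frac{\av{|\log r-wY|}}{w}+C .
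\label{amp}
\end{equation}
To see this, use $\Pr(\bs,Y)\le P(\bs)$. The mean of $q(Y)e^{-|\log r-wY|/w}/(w\,r\,p(r))$ is then at most $\sum_yq(y)\sum_re^{-|\log r-wy|/w}/(wr)\le C$, which implies Eq.~(\ref{amp}).

\medskip\noindent
{\em Proof of Theorem 2.} For $\log N\le t\le\infty$, put $w=\lceil V_N(t)^{1/2}\rceil$ and $Y=\fl{(E\wedge t)/w}$. We claim that
\begin{equation}
H(Y)\le I+C .
\label{HY}
\end{equation}
We have $\av Y\le(t\wedge N)/w\le w$, so Eq.~(\ref{entint}) proves the claim if $I\ge w$.

Suppose that $I<w$. Equation (\ref{absKL}) gives $\av{|E-E_A-E_B|}\le I+1$. Also
\[
|E\wedge t-(2E_A)\wedge t|\le|E-E_A-E_B|+|E_A\wedge t-E_B\wedge t| .
\]
By Theorem 1 the right side has mean at most $Cw$. Equation (\ref{entint}) now bounds $H(Y|\bs_A)$ by a constant, on average over the division, and likewise $H(Y|\bs_B)$. The claim follows from
\[
I(\bs_A;\bs_B)\ge I(\bs_A;Y)-H(Y|\bs_B)=H(Y)-H(Y|\bs_A)-H(Y|\bs_B).
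\]

For Eq.~(\ref{info}), take $t=\infty$. Then $\av{|\log r-wY|}\le\log(N+1)+w\le Cw$, and Eq.~(\ref{amp}) gives $\log W\le H(Y)+\log w+C$.

For Eq.~(\ref{info2}), we may assume that $R$ is large in terms of $K$. Take $t=2\log R$, so that $w\le C(\log R\,\log N)^{1/2}$. Among the ranks from $2$ to $R$, a given value of $Y$ confines $\log r$ to an interval of length $w+2\log K$. Those ranks have total probability at most $C_Kw/\log R$. Hence $H(Y)\ge\pi\log[\pi\log R/(C_Kw)]$, and Eq.~(\ref{HY}) completes the proof. \eop

\medskip
{\em A noisy system --- } So far we have shown that a long Zipf range needs a hidden variable. We now show that the exponent needs only noise.

Let ${\bf x}\in\{\pm1\}^N$ have any distribution. Given ${\bf x}$, let the observed spins be independent, with $\Pr(\sigma_i=1|{\bf x})=\alpha_i(x_i)$. We call the noise {\em generic} if the pairs $(\alpha_i(1),\alpha_i(-1))$ are drawn independently of each other and of the source, from densities bounded by $\Gamma$ and supported in $[\varepsilon,1-\varepsilon]^2$, where $\varepsilon>0$. For example, all false positive and false negative rates could be drawn uniformly between $1\%$ and $2\%$. The rates are quenched: $P$, $E$ and $r$ refer to the observed spins at fixed rates. In this section, constants depend on $\varepsilon$ and $\Gamma$, but not on the source or its size.

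Extend $p$ to real $r>0$ by $p(r)=p(\lceil r\rceil)$, with $p=0$ beyond the last state. For $a\ge0$, define
\begin{equation}
D(a)=\int_0^\infty\left|p(r)-e^ap(e^ar)\right|dr .
\end{equation}
This is the mean relative error, at the rank of a sampled state, in the prediction that multiplying the rank by $e^a$ divides the probability by $e^a$.

\medskip\noindent
{\bf Theorem 3.} {\em For any source observed through generic noise, and for $1\le a\le\sqrt N$,
\begin{equation}
\av{\sup_{0\le a'\le a}D(a')}\le C\left(\frac a{\sqrt N}\right)^{1/36},
\label{exponent}
\end{equation}
where the average is over the error rates.}
\medskip

Thus the exponent is one, with vanishing relative error, over any window of $o(\sqrt N)$ in log-rank above a typical state. We have not optimized the power $1/36$, but the window cannot be enlarged. A deterministic source gives $\Var E\le CN$, and then Eq.~(\ref{dual}) below gives $D(a)\to2$ when $a/\sqrt N\to\infty$. Some genericity is also needed, since symmetric noise leaves the uniform distribution unchanged.

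For independent spins, results of this kind follow from local limit theorems \cite{Stone}. Here the energy can contain interactions of all orders. The proof rests on the fact that its local fields nevertheless change little when $o(\sqrt N)$ random spins are flipped.

\medskip\noindent
{\em Proof.} Since $D\le2$, we may assume $N\ge6$.

{\em Step 1: from ranks to energies.} Let $\tau$ be an independent exponential variable of mean one. The density of $E+\tau$ is $v(t)=e^{-t}\,\#\{\bs:E(\bs)\le t\}$, as observed in Ref.~\cite{ACL}. The integral $D(a)$ is the area between two decreasing curves. Slicing this area horizontally, at height $e^{-t}$, gives
\begin{equation}
D(a)=\int|v(t)-v(t+a)|\,dt .
\label{dual}
\end{equation}
The same shift distance appears in the theory of entanglement embezzlement \cite{embezzle}. For $|g|\le1$, the function $\psi(t)=\av{g(t+\tau)}$ satisfies $|\psi|\le1$ and $|\psi'|=|\psi-g|\le2$. It is therefore enough to bound $\av{\psi(E+a')-\psi(E)}$, at fixed rates, uniformly over such $\psi$ and over $0\le a'\le a$.

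{\em Step 2: the local fields are stable.} Fix the rates. Let $\bs^i$ be $\bs$ with spin $i$ flipped, and put $\xi_i(\bs)=E(\bs^i)-E(\bs)$. With $\ell_i=\Pr(-\sigma_i|x_i)/\Pr(\sigma_i|x_i)\in[\varepsilon,1/\varepsilon]$, we have
\begin{equation}
e^{-\xi_i(\bs)}=\av{\ell_i\,|\,\bs}.
\label{xi}
\end{equation}
In particular, $|\xi_i|\le L$, where now $L=\log(1/\varepsilon)$. Given ${\bf x}$, the $\ell_i$ are independent and have mean one, so
\begin{equation}
\av{\Big|1-\frac1N\sum_i\ell_i\Big|}\le\frac C{\sqrt N}.
\label{lr}
\end{equation}

Start from $\bs(0)=\bs$, and obtain $\bs(j+1)$ from $\bs(j)$ by flipping an independent, uniformly chosen spin $i_j$. The left side of Eq.~(\ref{lr}) is the $L^1$ distance between the laws of $({\bf x},\bs(1))$ and $({\bf x},\bs)$. Markov steps do not increase this distance, so the laws of $({\bf x},\bs(j))$ and $({\bf x},\bs)$ are within $Cj/\sqrt N$.

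Let $m_i(\bs)=\av{x_i|\bs}$. Given $\bs$, the walk is independent of ${\bf x}$. Therefore
\[
\av{[m_i(\bs(j))-m_i(\bs)]^2}=\av{[x_i-m_i(\bs(j))]^2}-\av{[x_i-m_i(\bs)]^2}\le\frac{Cj}{\sqrt N}.
\]
By Eq.~(\ref{xi}), $\xi_i$ is a Lipschitz function of $m_i$ at fixed $\sigma_i$. The walk changes $\sigma_i$ with probability at most $j/N$. So for every $i$ and $j\le2\sqrt N$,
\begin{equation}
\av{|\xi_i(\bs(j))-\xi_i(\bs)|}\le C\,(j/\sqrt N)^{1/2}.
\label{stable}
\end{equation}

{\em Step 3: the fields do not lie near a lattice.} Define
\[
M(\omega)=\frac1N\sum_i\frac{e^{{\rm i}\omega\xi_i(\bs)}-1}{{\rm i}\omega}.
\]
For $1\le\Omega\le N^{1/16}$, let $\mathcal G$ be the event that $|M(\omega)|\ge c\,\Omega^{-5}$ for all $|\omega|\le\Omega$. We show that, for a suitable $c$ and with the rates now random,
\begin{equation}
\Pr(\mathcal G^c)\le C/\Omega .
\label{good}
\end{equation}
Put $s=\Omega^{-2}$ and $G(\omega)=N^{-1}\sum_i(1-\cos\omega\xi_i)$. Choose $c_0\in(0,1)$ with $y+e^{-y}-1\ge c_0y^2$ on $[-L,L]$, and set $\omega_0=c_0/2$.

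Suppose that $G(\omega)<s^2/10$ for some $\omega\in[\omega_0,\Omega]$. Then more than half of the numbers $\omega\xi_i$ lie within $s$ of $2\pi\mathbb Z$. For a random pair $i\ne l$, both do so with probability at least $1/5$. We bound the probability that a random pair has this property for some $\omega\in[\omega_0,\Omega]$.

Let $\zeta_i$ and $\zeta_l$ be the log-odds of the two spins given the other $N-2$. The number $\zeta_i$ lies between $\sigma_i\xi_i(\bs)$ and $\sigma_i\xi_i(\bs^l)$. By Eq.~(\ref{stable}) with $j=1$, both $|\zeta_i-\sigma_i\xi_i|$ and $|\zeta_l-\sigma_l\xi_l|$ are at most $s/\Omega$, except with probability $C\Omega N^{-1/4}/s\le C/\Omega$.

Now condition on the other $N-2$ spins and their rates. The conditional probability of $\sigma_i=1$ is a convex combination of $\alpha_i(1)$ and $\alpha_i(-1)$, with weights that do not depend on the rates of $i$ or $l$. One weight is at least $1/2$, so this probability has density at most $2\Gamma$. It follows that $\zeta_i$ and $\zeta_l$ are conditionally independent, with bounded densities on $[-L,L]$.

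Take a grid in $[\omega_0,\Omega]$ of spacing $s/L$, which has at most $C\Omega/s$ points. At each grid point $\omega'$, the probability that $\omega'\zeta_i$ and $\omega'\zeta_l$ both lie within $3s$ of $2\pi\mathbb Z$ is at most $Cs^2$. The union bound gives $C\Omega s=C/\Omega$. Thus, except with probability $C/\Omega$, we have $G\ge s^2/10$ throughout $[\omega_0,\Omega]$. This gives $|M(\omega)|\ge s^2/(10\Omega)$ for $\omega_0\le|\omega|\le\Omega$.

For small frequencies, let $\mu_k=N^{-1}\sum_i\xi_i^k$. The bound on $G(\omega_0)$ implies $\mu_2\ge s^2/5$. By the choice of $c_0$,
\[
\mu_1\ge c_0\mu_2-\Big|1-\frac1N\sum_ie^{-\xi_i}\Big| .
\]
By Eqs.~(\ref{xi}) and (\ref{lr}), the last term is at most $c_0s^2/10$, except with probability $C/(s^2\sqrt N)\le C/\Omega$. Then $\mu_1\ge c_0\mu_2/2$, and for $|\omega|\le\omega_0$ we get $|M(\omega)|\ge\mu_1-|\omega|\mu_2/2\ge c_0s^2/20$. This proves Eq.~(\ref{good}).

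{\em Step 4: a Poisson equation.} Fix a real Schwartz function $\rho$ of integral one whose Fourier transform $\hat\rho$ is supported in $[-1,1]$. Let $\tilde\psi$ be the convolution of $\psi$ with $\Omega\rho(\Omega t)$. Then $|\tilde\psi-\psi|\le C/\Omega$.

On $\mathcal G$, define $\kappa$ by $\hat\kappa(\omega)=\hat\rho(\omega/\Omega)/M(\omega)$. We have $|M'|\le L^2/2$, so the Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|\kappa\|_1\le C\big(\|\hat\kappa\|_2+\|\hat\kappa'\|_2\big)\le C\Omega^{11}.
\]
Put $\phi(t)=\int_t^{t+a'}(\kappa*\psi)(y)\,dy$. Then $|\phi|\le Ca\Omega^{11}$ and $|\phi'|\le C\Omega^{11}$. The operator $f\mapsto N^{-1}\sum_i\int_0^{\xi_i}f(\cdot+y)\,dy$ has Fourier multiplier $M$, so it maps $\kappa*\psi$ to $\tilde\psi$. Applying it to $\phi'$ gives, for every $t$,
\begin{equation}
\frac1N\sum_i\big[\phi(t+\xi_i(\bs))-\phi(t)\big]=\tilde\psi(t+a')-\tilde\psi(t).
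\label{poisson}
\end{equation}
The function $\phi$ and the event $\mathcal G$ depend on the initial state $\bs$, but not on the flips.

{\em Step 5: summing along the walk.} Fix the rates again, and write $E_j=E(\bs(j))$. The index $i_j$ is independent of $(\bs,\bs(j))$, and $E_{j+1}=E_j+\xi_{i_j}(\bs(j))$. By Eqs.~(\ref{poisson}) and (\ref{stable}),
\begin{align*}
\av{{\bf 1}_{\mathcal G}[\tilde\psi(E_j+a')-\tilde\psi(E_j)]}
&=\av{{\bf 1}_{\mathcal G}[\phi(E_j+\xi_{i_j}(\bs))-\phi(E_j)]}\\
&=\av{{\bf 1}_{\mathcal G}[\phi(E_{j+1})-\phi(E_j)]}+O\big(\Omega^{11}(j/\sqrt N)^{1/2}\big).
\end{align*}
Average over $0\le j<J$, where $J\le2\sqrt N$. The terms in $\phi$ telescope. By Step 2, the law of each $E_j$ is within $CJ/\sqrt N$ of the law of $E$. Hence
\[
\sup_{0\le a'\le a}D(a')\le C\left[\frac1\Omega+\Pr(\mathcal G^c|\text{rates})+\Omega^{11}\left(\frac aJ+\Big(\frac J{\sqrt N}\Big)^{1/2}\right)\right].
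\]
With $y=a/\sqrt N$, choose $J=\lceil y^{2/3}\sqrt N\rceil$ and $\Omega=y^{-1/36}\le N^{1/72}$. Averaging over the rates and using Eq.~(\ref{good}) proves Eq.~(\ref{exponent}). \eop

\medskip
Theorem 1 controls the log-rank on scales above $\sqrt n$, and Theorem 3 controls it on scales below $\sqrt n$. Together they determine the rank-frequency law of a noisy recording at typical ranks.

\medskip\noindent
{\bf Theorem 4.} {\em Let any source be observed through generic noise, and let $A,B$ be random disjoint sets of size $n$, with $3\le n\le N/2$. Let $r$ be the rank of $\bs_A$ and $W_A$ the width of $P_A$. Let $z$ be the hidden variable of Eq.~(\ref{z}), and $q$ its law for the given set $B$ and error rates. Then
\begin{equation}
p_A(r)=\frac{q(z)}{\sqrt n\;r}\,e^{\Lambda},\qquad \log r=\sqrt n\,(z+\Lambda'),
\label{main}
\end{equation}
where $\av{|\Lambda|}+\av{|\Lambda'|}\le C$. In particular,}
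\begin{equation}
\av{\log W_A}=\tfrac12\log n+\av{H(z)}+O(1).
\label{WH}
\end{equation}

The factor $q(z)/\sqrt n$ is the density of $E_B$ at resolution $\sqrt n$. Equation (\ref{WH}) says that the width of the Zipf range is $\sqrt n$ times the effective number of values of the hidden variable.

\medskip\noindent
{\em Proof.} The bound on $\Lambda'$ follows from Theorem 1 and $\av{|E_A-\log r|}\le\log(n+1)$. Equation (\ref{amp}), with $Y=z$ and $w=\sqrt n$, then bounds the mean of the negative part of $\Lambda$. Since
\[
\av\Lambda=\tfrac12\log n+\av{H(z)}-\av{\log W_A},
\]
it remains to bound this expression from above.

Fix $A$, $B$ and the rates. Let $T=\log(r-u)$, with $u$ independent and uniform on $(0,1)$. Then $0\le\av{\log r-T}\le1$. The density of $T$ is $f(t)=e^tp_A(e^t)$, and the function $D$ for $P_A$ is $D(a)=\int|f(t)-f(t+a)|\,dt$. Put $T_j=\fl{T/2^j}$.

Since $p_A$ is nonincreasing, $f(t)\le e^2\Pr(T_0=\fl t-1)$. Gibbs' inequality therefore gives
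\[
\log W_A\ge-\av{\log f(T)}-1\ge H(T_0)-3 .
\]
Each value of $T_{j+1}$ splits into two values of $T_j$, with probabilities $b$ and $b'$, say. Summed over all values, $\sum|b-b'|\le D(2^j)$. A binary variable with probabilities $y$ and $1-y$ has entropy at least $(1-|2y-1|)\log2$. Hence
\[
H(T_j)-H(T_{j+1})\ge[1-D(2^j)]\log2 .
\]
Sum over $0\le j<J$, where $2^J\le\sqrt n<2^{J+1}$. Theorem 3, applied to the $n$ spins in $A$, gives $\sum_{j<J}\av{D(2^j)}\le C$. Thus $\av{\log W_A}\ge\frac12\log n+\av{H(T_J)}-C$.

Finally, the bound on $\Lambda'$ gives $\av{|z-\fl{2^JT_J/\sqrt n}|}\le C$. By Eq.~(\ref{entint}), $\av{H(z)}\le\av{H(T_J)}+C$. So $\av\Lambda\le C$. \eop

\medskip
{\em Discussion --- } The exponent and the range of Zipf's law carry different information. With generic noise, an exponent of one near typical ranks occurs for every large system, so it is evidence for neither criticality nor a hidden variable. A range that is superpolynomially long and has nonvanishing probability does imply a hidden variable, for random recordings of at most half the population. In this setting, any other explanation of Zipf's law must generate the kind of variable proposed in Ref.~\cite{SNM}.

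The theorems do not identify the physical origin of that variable. It could be a stimulus, or a collective mode that the population produces itself. Since a variable that explains the energy fluctuations always exists, finding one does not by itself demonstrate an external drive. That requires further evidence, such as the manipulation of inputs suggested in Ref.~\cite{SNM}.

Two restrictions matter for experiments. The subsets must be random, since one Zipfian module can be independent of everything outside it. The results also concern exact probabilities and long ranges. A plot of $10^4$ ranks from $10^2$ neurons has $R=n^2$. The second simple model shows that a range of this order can occur, within constant factors, with no dependence among the neurons at all.

\end{document}
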